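# Restarted FISTA-type Davis–Yin Splitting with Residual Rate $o(k^{-3/5})$ for Nonsmooth Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of three nonconvex functions, one proper and closed and two smooth. Without a Łojasiewicz-type condition, the known residual rates for Davis–Yin splitting and its accelerated variants have exponent $1/2$. We propose a restarted FISTA-type variant whose only parameter is the step size. It always achieves the rate $o(k^{-1/2})$. If nearby proximal points of the nonsmooth term can be joined by smooth arcs, the rate improves automatically: to $o(k^{-4/7})$ when the smooth terms have Lipschitz Hessians, and to $o(k^{-3/5})$ when they have Lipschitz third derivatives. The corresponding complexity bounds are dimension-free and optimal. The arc condition allows discontinuous, set-valued proximal maps. It holds for the $\ell_q$ penalties with $0\le q<1$, for the rank penalty, and for smooth plug-and-play denoisers. We also prove an accelerated linear rate under the Polyak–Łojasiewicz inequality and global convergence for semialgebraic problems.

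## 1 Introduction

Image restoration, sparse recovery and low-rank matrix completion all combine a regularizer with smooth terms. A common model is

$$\min_{x\in\mathbb R^n}\ \varphi(x)=f(x)+g(x)+h(x),\tag{1}$$

where $f$ is proper and closed, $\nabla g$ and $\nabla h$ are Lipschitz with constants $L_g$ and $L_h$, and no term need be convex. Davis–Yin splitting (DYS) [7] treats the three terms separately.

> **Algorithm 1.1 (DYS).** Given $x^0$ and $\gamma,\lambda>0$, repeat:
> 1. $y^k=\operatorname{prox}_{\gamma g}(x^k)$.
> 2. $w^k\in\operatorname{prox}_{\gamma f}(2y^k-x^k-\gamma\nabla h(y^k))$.
> 3. $x^{k+1}=x^k+\lambda(w^k-y^k)$.

The residual $\|w^k-y^k\|$ measures stationarity. Bian and Zhang [3] proved convergence of DYS for (1). Larger step sizes were obtained in [1, 6], and extrapolation was added in [20]. These analyses yield residuals of order $k^{-1/2}$.

Roy and Gautam [18] added FISTA momentum. For weakly convex $f$, their main theorem [18, Theorem 3] asserts a best residual of $o(k^{-1/2})$, stationarity of cluster points, and an objective gap of $o(1/k)$ under the Polyak–Łojasiewicz (PL) inequality. Thus momentum has so far left the exponent $1/2$ unchanged.

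More is known for a single smooth function. With only a Lipschitz gradient, order $\epsilon^{-2}$ evaluations are needed to reach gradient norm $\epsilon$ [5]. Carmon, Duchi, Hinder and Sidford [4] obtained $O(\epsilon^{-7/4}\log(1/\epsilon))$ for Lipschitz Hessians and $O(\epsilon^{-5/3}\log(1/\epsilon))$ for Lipschitz third derivatives. Li and Lin [14] removed the first logarithm, Marumo and Takeda [16] adapted to Hölder Hessians, and Xiong, Jerad and Cartis [21] made the second bound parameter-free. Zhou [23] proved both exponents optimal for deterministic methods; see [22] for randomized methods. These gains do not extend to arbitrary nonsmooth terms: for constrained problems, an $\Omega(\epsilon^{-2})$ barrier survives higher-order smoothness [24].

The closest result in imaging is due to Renaud, Hermant, Wei and Sun [17]. They obtain $O(k^{-4/7})$ for regularization by denoising, with two terms that both have Lipschitz gradients and Hessians. Their proximal variant also needs a convex data term and a nearly convex regularizer. We know of no exponent above $1/2$ for nonconvex DYS without a Łojasiewicz-type condition.

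### Our contributions

We propose Algorithm 4.2 and count all of its oracle calls, including those in inner loops.

- We obtain the conclusions of [18, Theorems 3 and 4] for our method, for every $\gamma<1/(L_g+L_h)$ and without weak convexity of $f$. Some change to the algorithm or parameter range of [18] is necessary (Remark 1).
- Under a regularity condition of order $p\in(1,3]$, the residual is $o(k^{-2p/(3p+1)})$ (Theorem 2). The method needs neither $p$ nor the associated constants. Its complexity bound has no logarithmic factor and is optimal for $p=2,3$.
- The condition covers $\ell_q$ penalties with $0\le q<1$ and the rank penalty, with constants independent of the dimension. For these problems neither the objective nor its envelope is differentiable. It also covers plug-and-play (PnP) denoisers.
- Under the PL inequality we replace $o(1/k)$ by a linear rate. With the regularity condition, the rate depends on the square root of the condition number. For smooth functions, local acceleration of this kind was shown in [11].

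Several tools are borrowed. The change of variables in Section 3 is the difference-of-convex envelope of Themelis, Hermans and Patrinos [19]. The decreasing momentum follows OGM-G [12] and FISTA-G [13]. Testing convexity and exploiting a violation through a cubic model comes from [4], and our treatment of inexact query points follows [8].

We add two ingredients. The convexity test is made jointly in the input and output of $\operatorname{prox}_{\gamma f}$, so the envelope need not be smooth. The change of variables is tracked at constant amortized cost, without evaluating $\nabla g$.

Section 2 gives the definitions and Section 3 studies the envelope. Section 4 presents the algorithm and its analysis. Section 5 treats sparse, low-rank and PnP models.

## 2 Preliminaries

### 2.1 Notations

The norm is Euclidean, or Frobenius for matrix variables; derivatives carry operator norms. We write $B(x;\rho)$ for an open ball, $\psi^*$ for a convex conjugate, and $\log^+t=\max\{0,\log t\}$. The regular subdifferential is $\hat\partial$, and $w$ is stationary if $0\in\hat\partial\varphi(w)$. We set $\varphi^*=\inf\varphi$ and
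$$\operatorname{prox}_{\gamma f}(u)=\operatorname*{arg\,min}_w\{\gamma f(w)+\tfrac12\|w-u\|^2\}.$$

An *oracle call* evaluates each of $\operatorname{prox}_{\gamma g}$, $\nabla h$, $\operatorname{prox}_{\gamma f}$, $f$, $g$, $h$ at most once. It may return any element of $\operatorname{prox}_{\gamma f}$.

The positive constants $c,C$ may change from line to line and depend only on $\gamma(L_g+L_h)$ and $p$. Constants hidden in $O(\cdot)$ may depend on the problem and the starting point.

### 2.2 Backgrounds

The function $\varphi$ satisfies the PL inequality with parameter $\mu>0$ if $\operatorname{dist}^2(0,\hat\partial\varphi(w))\ge2\mu(\varphi(w)-\varphi^*)$ on $\operatorname{dom}\varphi$. We use the following form of the Kurdyka–Łojasiewicz property.

**Proposition 1** (see [2]). *Let $\varphi$ be proper, closed and semialgebraic, and let $\bar w$ be stationary. There are $K,\varepsilon>0$ and $\vartheta\in[\frac12,1)$ such that*
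$$(\varphi(w)-\varphi(\bar w))^{\vartheta}\le K\operatorname{dist}(0,\hat\partial\varphi(w))$$
*whenever $\|w-\bar w\|<\varepsilon$ and $0<\varphi(w)-\varphi(\bar w)<\varepsilon$.*

In the next two definitions, $p\in(1,3]$, $m=\lceil p\rceil-1$, and $\rho>0$ is a length scale.

**Definition 1.** A map $F$ is *$(p,\rho)$-smooth at $y$* if it is $C^m$ on $B(y;\rho)$ and, on this ball,
$$\|F^{(m)}(a)-F^{(m)}(b)\|\le\rho^{1-p}\|a-b\|^{p-m}.$$

For a gradient map, $p=2$ corresponds to a Lipschitz Hessian and $p=3$ to a Lipschitz third derivative.

**Definition 2.** The function $f$ has *$(p,\rho)$-smooth proximal arcs at $u$* if the following holds. Let $w\in\operatorname{prox}_{\gamma f}(u)$, $w'\in\operatorname{prox}_{\gamma f}(u')$ and $t_0\in(0,\rho]$ satisfy $\|u'-u\|\le t_0$ and $\|w'-w\|\le t_0$. Then there is a curve $\omega:[-\rho,\rho]\to\operatorname{dom}f$ with
$$\omega(0)=w,\qquad\omega(t_0)=w',\qquad\|\omega(t)-w\|\le2|t|,$$
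and there are polynomials $Q_2$ (vector-valued) and $Q_3$, of degrees at most $2$ and $3$, with
$$\begin{aligned}\|\omega(t)-Q_2(t)\|&\le\rho^{1-p}|t|^p,\\ \left|\gamma f(\omega(t))+\tfrac12\|\omega(t)-u\|^2-Q_3(t)\right|&\le\rho^{1-p}|t|^{p+1}.\end{aligned}\tag{2}$$

Definition 2 concerns only pairs of proximal points that are close to each other, so it allows jumps. For the $\ell_0$ penalty, two such points have the same support and $\omega$ is a straight line.

Both properties persist when $\rho$ decreases. Since $p>1$, decreasing $\rho$ also absorbs any constant factor in front of $\rho^{1-p}$.

## 3 Davis–Yin Envelope

The following assumption is in force throughout.

**Assumption 1.**

1. $f$ is proper and closed.
2. $g$ and $h$ have Lipschitz gradients with constants $L_g$ and $L_h$.
3. $\varphi^*>-\infty$, $\gamma>0$ and $\gamma(L_g+L_h)<1$.

With $y=\operatorname{prox}_{\gamma g}(x)$, the Davis–Yin envelope [15, 18] is
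$$\varphi^\gamma(x)=\min_w\Big\{f(w)+(g+h)(y)+\langle\nabla(g+h)(y),w-y\rangle+\tfrac1{2\gamma}\|w-y\|^2\Big\}.$$
Since $x=y+\gamma\nabla g(y)$, it is computable with one oracle call. Put
$$\alpha=\tfrac14\big(1-\gamma(L_g+L_h)\big),\qquad\psi=\tfrac12\|\cdot\|^2-\gamma(g+h),\qquad Y=\nabla\psi^*=(\nabla\psi)^{-1}.$$
The function $\psi$ is $4\alpha$-strongly convex and $\nabla\psi$ is $2$-Lipschitz. We work with the input of the second proximal step,
$$U(x)=2y-x-\gamma\nabla h(y)=\nabla\psi(y),$$
and with the functions
$$J(u,w)=\alpha\big[\psi^*(u)-\langle u,w\rangle+\tfrac12\|w\|^2+\gamma f(w)\big],\qquad\Psi(u)=\inf_wJ(u,w).$$
For $w\in\operatorname{dom}f$, the gradient $\nabla_uJ(u,w)=\alpha(Y(u)-w)$ is $\frac14$-Lipschitz in $u$. We call $u$ *critical* if $Y(u)\in\operatorname{prox}_{\gamma f}(u)$.

### 3.1 Properties

The first proposition shows that $\Psi$ is the envelope in the variable $u$, and that the residual provides a quadratic upper model for it.

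**Proposition 2 (Sandwiching and upper model).** *The minimizers of $J(u,\cdot)$ form the nonempty set $\operatorname{prox}_{\gamma f}(u)$. The function $\Psi$ is continuous and $\Psi\circ U=\alpha\gamma\varphi^\gamma$. For $y=Y(u)$, $w\in\operatorname{prox}_{\gamma f}(u)$ and $r=\alpha(y-w)$, the following hold.*

*(i) $\gamma\varphi(w)+2\alpha\|w-y\|^2\le\Psi(u)/\alpha\le\gamma\varphi(w)+\|w-y\|^2$.*

*(ii) $\Psi(u')\le J(u',w)\le\Psi(u)+\langle r,u'-u\rangle+\frac18\|u'-u\|^2$ for all $u'$.*

*(iii) $\operatorname{dist}(0,\hat\partial\varphi(w))\le\frac2\gamma\|w-y\|$.*

*(iv) If $\varphi$ is level bounded, so is $\Psi$.*

*(v) Suppose $u^l\to\bar u$, $w^l\in\operatorname{prox}_{\gamma f}(u^l)$ and $Y(u^l)-w^l\to0$. Then $\bar u$ is critical, $Y(\bar u)$ is stationary, and $\Psi(\bar u)=\alpha\gamma\varphi(Y(\bar u))$.*

*Proof.* The function $J(u,\cdot)/\alpha$ differs from the proximal objective by a constant. From $\psi^*(u)=\langle u,y\rangle-\psi(y)$ we get, for all $w$,
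$$J(u,w)/\alpha=\gamma\varphi(w)+\psi(w)-\psi(y)-\langle\nabla\psi(y),w-y\rangle.$$
The right side is closed and coercive in $w$, so its minimum is attained. Expanding $\psi$ gives $\Psi\circ U=\alpha\gamma\varphi^\gamma$, and the curvature bounds on $\psi$ give (i). Moreover $\Psi=\alpha(\psi^*-\pi)$, where
$$\pi=(\gamma f+\tfrac12\|\cdot\|^2)^*\tag{3}$$
is finite and convex. Hence $\Psi$ is continuous.

Part (ii) is the descent lemma for $J(\cdot,w)$. Optimality of $w$ gives $(\nabla\psi(y)-\nabla\psi(w))/\gamma\in\hat\partial\varphi(w)$, which proves (iii). For (iv), an upper bound on $\Psi(u)$ bounds $w$ and $w-y$ by (i), and hence bounds $u=\nabla\psi(y)$.

In (v), lower semicontinuity gives $J(\bar u,Y(\bar u))\le\lim\Psi(u^l)=\Psi(\bar u)$. So $\bar u$ is critical, and (i) and (iii) give the rest. ∎

The oracle lets us choose $x$, but not $u=U(x)$. To reach a target $\hat u$ within tolerance $\tau$, we use the procedure
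$$\operatorname{Track}(x,\hat u,\tau):\quad\text{while }\|U(x)-\hat u\|>\tau,\ \text{ set }x\leftarrow x+\alpha(\hat u-U(x));\quad\text{return }x.$$
It does not evaluate $\operatorname{prox}_{\gamma f}$.

**Proposition 3 (Tracking).** *The maps $U$ and $U^{-1}$ are $C$-Lipschitz. For $\tau>0$, $\operatorname{Track}(x,\hat u,\tau)$ uses at most $C\big(1+\log^+(\|U(x)-\hat u\|/\tau)\big)$ oracle calls.*

*Proof.* For two inputs, let $d,a,b$ be the differences of $y$, $\gamma\nabla g(y)$ and $\gamma\nabla h(y)$. The differences of $x$ and $U(x)$ are $d_x=d+a$ and $d_u=d-a-b$. Both have norm between $4\alpha\|d\|$ and $2\|d\|$, which proves the first claim. Also,
$$\langle d_u,d_x\rangle=\|d\|^2-\|a\|^2-\langle b,d+a\rangle\ge(\|d\|+\|a\|)(\|d\|-\|a\|-\|b\|)\ge4\alpha\|d\|^2.$$
Therefore
$$\|d_x-\alpha d_u\|^2\le\|d_x\|^2-4\alpha^2\|d\|^2\le(1-\alpha^2)\|d_x\|^2.$$
The update is a contraction, so its increments $\alpha(\hat u-U(x))$ decrease geometrically. ∎

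We call problem (1) *$(p,\rho)$-regular at $u$* if $\gamma\nabla g$ and $\gamma\nabla h$ are $(p,\rho)$-smooth at $Y(u)$ and $f$ has $(p,\rho)$-smooth proximal arcs at $u$. The next assumption is used only for the faster rates.

**Assumption 2.** For some $p\in(1,3]$, one of the following holds.

- (a) For some $\rho>0$, the problem is $(p,\rho)$-regular at every point.
- (b) The function $\varphi$ is level bounded, and every critical point has a neighborhood on which the problem is $(p,\rho)$-regular for some $\rho>0$.

Regularity of $g$ and $h$ passes to the new variables as follows.

**Proposition 4.** *Suppose the problem is $(p,\rho)$-regular at $u=U(x)$. Let $\mathcal T$ be the Taylor polynomial of $\psi^*$ at $u$ of degree $m+1\le3$. Then*
$$|\psi^*(u+d)-\mathcal T(d)|\le C\rho^{1-p}\|d\|^{p+1}\qquad(\|d\|\le c\rho),\tag{4}$$
$$\|U(x+d)-2U(x)+U(x-d)\|\le C\|d\|\,(\|d\|/\rho)^{(p-1)/2}\qquad(d\in\mathbb R^n).\tag{5}$$

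*Proof.* Replacing each map $F$ by $F(\rho\,\cdot)/\rho$ preserves Lipschitz constants, so assume $\rho=1$. Let $F$ be $\gamma\nabla g$ or $\gamma\nabla h$, and let $y=Y(u)$. Then $\|F'\|\le1$. If $m=2$, then for $a\in B(y;\frac12)$ and a unit vector $e$, Taylor's formula gives
$$\tfrac12\|F''(a)e\|\le\|F'(a+e/2)-F'(a)\|+\tfrac12\le\tfrac52.$$

Now let $G$ be $\nabla\psi$ or $I+\gamma\nabla g$. On $B(y;\frac12)$, its derivatives of orders $1,\dots,m$, the Hölder constant of $G^{(m)}$, and $\|(G')^{-1}\|$ are at most $C$. Its inverse $H$ satisfies $H'=(G'\circ H)^{-1}$ and, if $m=2$,
$$H''=-H'\,(G''\circ H)[H'\cdot,H'\cdot].$$
Hence such bounds also hold for $Y$ on $B(u;c)$ and for $U=\nabla\psi\circ(I+\gamma\nabla g)^{-1}$ on $B(x;c)$.

Taylor's formula now gives (4). For $\|d\|<c\le1$ it bounds the left side of (5) by $C\|d\|^{\min\{p,2\}}\le C\|d\|^{(p+1)/2}$. For $\|d\|\ge c$, (5) follows from the Lipschitz continuity of $U$. ∎

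## 4 Restarted FISTA-type DYS

We first explain why the momentum needs a safeguard.

**Remark 1.** Theorem 3 of [18] does not hold on its whole stated parameter range. Take $n=1$, $f=h=0$, $g(x)=x^2/2$, $\gamma=1/9$ and $\lambda=3/2$. Condition (i) of [18, Theorem 2] holds with $L_1=1$, $L_2=1/10$ and $\sigma_1=\sigma_2=0$. The iteration there becomes
$$x^{k+1}=0.85x^k+1.2\beta^k(x^k-x^{k-1}),\qquad\beta^k\to1.$$
Its transition matrices are invertible for $k\ge1$. Their limit has nonreal eigenvalues of modulus $\sqrt{1.2}$, so they eventually expand a fixed norm by a factor of at least $1.05$. For $x^0\ne0$, the residual $|x^k|/10$ is therefore unbounded. Our proofs use no result of [18].

Our method runs in *epochs* with a horizon $T$ and a scale $\eta$. The momentum coefficients are
$$\theta_0=1,\qquad\theta_{l+1}=\sqrt{\theta_l^2+\theta_l+1},\qquad\beta_i=\frac{\theta_{T-i-1}}{\theta_{T-i}+1}\quad(0\le i<T).$$
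With $t^l=\theta_l+1$, these are FISTA-type quotients $(t^l-1)/t^{l+1}$, read backwards.

For the quantities computed in Algorithm 4.1, define
$$D_{ij}^2=\|z_{j+1}-\hat u_i\|^2+\|r_i\|^2+\|r_j\|^2+\|e_i\|^2+\|e_j\|^2.$$
We say that the pair $(i,j)$ is *violated* if
$$M_{j+1}<\Psi(u_i)+\langle r_i,z_{j+1}-u_i\rangle-\nu D_{ij}^2,\qquad\nu=\frac1{16T^2}.\tag{6}$$
This tests convexity of $J$ between $(u_i,w_i)$ and $(z_{j+1},w_j)$. The residual terms in $D_{ij}$ control $\|w_i-w_j\|$ even when $\operatorname{prox}_{\gamma f}$ is discontinuous.

> **Algorithm 4.1 (Epoch$(\bar x,T,\eta)$).**
>
> Set $\delta=T^2\eta^2$, $x_{-1}=x_0=\bar x$, $z_{-1}=z_0=U(\bar x)$ and $M_0=\Psi(z_0)$.
>
> For $i=0,\dots,T-1$:
> 1. Set $\hat u_i=z_i+\beta_i(z_i-z_{i-1})$. If $i\ge1$, set $x_i=\operatorname{Track}\big(2x_{i-1}-x_{i-2},\hat u_i,(T-i)\eta/\sqrt T\big)$.
> 2. Compute $y_i=\operatorname{prox}_{\gamma g}(x_i)$, $u_i=U(x_i)$ and $w_i\in\operatorname{prox}_{\gamma f}(u_i)$. Set $r_i=\alpha(y_i-w_i)$ and $e_i=u_i-\hat u_i$.
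> 3. If $\Psi(u_i)-\|r_i\|^2\le M_0-\delta$, return **success** with $x^+=\operatorname{Track}(x_i,u_i-4r_i,2\|r_i\|)$.
> 4. If $i\ge1$ and $(i,i-1)$ is violated, return Search$(i,i-1)$.
> 5. Set $z_{i+1}=\hat u_i-r_i$ and $M_{i+1}=\Psi(u_i)+\langle r_i,z_{i+1}-u_i\rangle+\frac18\|z_{i+1}-u_i\|^2$.
>
> If $(i,T-1)$ is violated for some $i\le T-2$, return Search$(i,T-1)$. Otherwise return **done** with $(x_{T-1},y_{T-1},w_{T-1})$.
>
> **Search$(i,j)$.** Set $d=(z_{j+1}-u_i)/D_{ij}$ and $R=20T^2\eta$. For $t\in\{-R,R,2R\}$, compute $x^+=\operatorname{Track}(x_i,u_i+td,\eta/200)$. Return **success** with one of these points if it satisfies $\Psi(U(x^+))\le M_0-\delta$. If none does, return **failure**.

A violated pair has $D_{ij}>0$, because $D_{ij}=0$ makes the two sides of (6) equal. If $r_i=0$ in line 3, Track returns immediately.

The outer method groups epochs into *stages* and adapts $T$. We call $\bar x$ the *anchor*.

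> **Algorithm 4.2 (Restarted FISTA-type DYS).**
>
> Given $x^0$ and $\gamma$, compute $y^0,w^0$ as in Algorithm 1.1. Set $\eta_0=\|w^0-y^0\|$ and $\bar x=x^0$.
>
> For $s=0,1,2,\dots$:
> 1. Set $\eta_s=2^{-s}\eta_0$ and $T=1$.
> 2. Repeat Epoch$(\bar x,T,\eta_s)$ until it returns done with a triple $(x,y,w)$. After a success, set $\bar x\leftarrow x^+$ and $T\leftarrow2T$. After a failure, set $T\leftarrow T/2$.
> 3. Output $(x,y,w)$. If $\varphi^\gamma(x)<\varphi^\gamma(\bar x)$, set $\bar x\leftarrow x$.

We assume $\eta_0>0$, since otherwise $w^0$ is stationary. An epoch with $T=1$ tests no pair and cannot fail, so $T$ remains a positive integer.

### 4.1 Convergence Analysis for Restarted FISTA-type DYS

We begin with the weights that accompany the momentum coefficients.

**Lemma 1.** *For $0\le i<T$,*
$$\frac1{2(T-i)}\le1-\beta_i\le\frac4{T-i}.$$
*There are weights $0<a_0<\dots<a_T=1$ such that, with $b_i=a_{i+1}-a_i$,*
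$$a_{T-1}=b_{T-1}=\tfrac12,\qquad a_i\le\frac{24}{(T-i+2)^2},\qquad b_i\le\frac{48}{(T-i)^3},$$
$$b_i\beta_i=b_{i-1},\qquad a_i\beta_i^2+b_{i-1}(1+\beta_i)=a_{i-1}\qquad(1\le i<T).\tag{7}$$

*Proof.* We have $\frac12\le\theta_{l+1}-\theta_l\le1$, so $1+l/2\le\theta_l\le1+l$. With $l=T-i$, the first claim follows from $1-\beta_i=(1+\theta_l-\theta_{l-1})/(1+\theta_l)$.

Let $A_0=1$, $A_{l+1}=A_l\theta_l/(\theta_l+1)$ and $a_i=A_{T-i}$. Then $b_i=A_l/\theta_{l-1}$ and $b_{i-1}=A_l/(\theta_l+1)$, which gives the first identity in (7). The second is equivalent to $a_i(1-\beta_i^2)=b_{i-1}(2+\beta_i)$. This reduces to $\theta_l^2=\theta_{l-1}^2+\theta_{l-1}+1$.

Finally, $A_{l+1}(\theta_{l+1}^2-1)=A_l\theta_l^2$, so
$$A_l\theta_l^2=\prod_{j=1}^l(1-\theta_j^{-2})^{-1}\le\prod_{j\ge3}(1-4/j^2)^{-1}=6.$$
The bounds on $a_i$ and $b_i$ follow. ∎

The next lemma controls an epoch until it stops. Write $v_i=z_i-z_{i-1}$ and $r_{-1}=e_{-1}=0$. The tolerances in line 1 give
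$$\|e_i\|\le(T-i)\eta/\sqrt T,\qquad\sum_i\|e_i\|^2\le\delta.\tag{8}$$
We call $u_i$ an *inner point* if the epoch does not return in line 3 of step $i$.

**Lemma 2.** *Suppose steps $0,\dots,l-1$ have been completed, where $0\le l\le T$. Then*
$$M_l\ge M_0-2\delta,\quad\|v_l\|^2\le5\delta,\quad\sum_{i<l}\frac{\|v_i\|^2}{T-i}\le10\delta,\quad\sum_{i<l}\|r_i\|^2\le20\delta.\tag{9}$$
*If $l<T$, then*
$$\Psi(u_l)\le M_0+19\delta,\qquad\|u_l-u_0\|\le4T^2\eta.\tag{10}$$
*Every inner point has $\|r_i\|^2\le20\delta$, and every tested pair has $D_{ij}\le7T^2\eta$.*

*Proof.* The bounds (9) and (10) are trivial for $l=0$, so let $l\ge1$. We have $z_{i+1}-u_i=-(r_i+e_i)$ and, for every $z$,
$$2\langle r_i,z_{i+1}-z\rangle=\|\hat u_i-z\|^2-\|z_{i+1}-z\|^2-\|r_i\|^2.$$
Hence a pair $(i,j)$ that is not violated satisfies
$$\begin{aligned}M_{i+1}-M_{j+1}\le{}&\tfrac12\|\hat u_i-z_{j+1}\|^2-\tfrac12\|z_{i+1}-z_{j+1}\|^2\\&-\tfrac14\|r_i\|^2+\tfrac14\|e_i\|^2+\nu D_{ij}^2.\end{aligned}\tag{11}$$
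This also holds for $(0,-1)$, since $z_0=u_0$ and $M_0=\Psi(u_0)$.

Sum (11) over $i<l$ with $j=i-1$. Here $\hat u_i-z_i=\beta_iv_i$ and $2\nu\le\frac18$, and Lemma 1 gives
$$(1+2\nu)\beta_i^2\le\beta_i\le1-\frac1{2(T-i)}.$$
Using (8), we obtain
$$M_l+\tfrac12\|v_l\|^2+\sum_{i<l}\Big(\frac{\|v_i\|^2}{4(T-i)}+\frac{\|r_i\|^2}8\Big)\le M_0+\frac\delta2.\tag{12}$$
Since $u_{l-1}$ is an inner point,
$$M_l=\Psi(u_{l-1})-\|r_{l-1}\|^2-\|e_{l-1}\|^2+\tfrac18\|r_{l-1}-3e_{l-1}\|^2\ge M_0-2\delta.$$
Together with (12), this proves (9).

The upper model of Proposition 2(ii) based at $u_{l-1}$ has value $M_l$ and gradient $\frac34r_{l-1}-\frac14e_{l-1}$ at $z_l$. Both this gradient and $u_l-z_l=\beta_lv_l+e_l$ have norm at most $4\sqrt\delta$. Thus $\Psi(u_l)\le M_l+18\delta\le M_0+19\delta$. Also $\|u_l-u_0\|\le(l+1)\sqrt{5\delta}+\sqrt\delta\le4T^2\eta$. This proves (10).

At an inner point, $\|r_i\|^2<\Psi(u_i)-M_0+\delta\le20\delta$. Since $v_0=0$, a tested pair has $\|z_{j+1}-\hat u_i\|\le T\sqrt{5\delta}$. Therefore $D_{ij}^2\le(5T^2+42)\delta\le49T^2\delta$. ∎

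We can now describe the outcomes and the cost of an epoch.

**Theorem 1 (Sufficient decrease).** *There is $c_*>0$, depending only on $\alpha$ and $p$, with the following property. For any epoch, let $T_*=1$. If the problem is $(p,\rho)$-regular at all inner points of the epoch, one may instead take*
$$T_*=\max\big\{1,\ c_*(\rho/\eta)^{(p-1)/(2p)}\big\}.\tag{13}$$

*(i) After a success, $u^+=U(x^+)$ and $\Gamma=\Psi(u_0)-\Psi(u^+)$ satisfy $\Gamma\ge T^2\eta^2$ and $\|u^+-u_0\|\le C\Gamma/\eta$.*

*(ii) If the epoch returns done, then $\|w_{T-1}-y_{T-1}\|\le C\eta$.*

*(iii) If $T\le T_*$, the epoch does not fail.*

*(iv) The epoch uses at most $C(T+T^2/T_*)$ oracle calls.*

*Proof.* (i) For a success in Search, $\Gamma\ge\delta$ by definition. The distance bound follows from (10) and $\|d\|\le\sqrt2$.

For a success in line 3, Proposition 2(ii) gives
$$\Psi(u^+)\le\Psi(u_i)-2\|r_i\|^2+\tfrac18\|u^+-u_i+4r_i\|^2\le\Psi(u_i)-\|r_i\|^2.$$
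Thus $\Gamma\ge\delta\ge\eta^2$, and (10) gives $\|r_i\|^2\le20\Gamma$. Consequently
$$\|u^+-u_0\|\le4T^2\eta+6\|r_i\|\le C\Gamma/\eta.$$

(ii) Add (11) for $(i,i-1)$ with weight $a_i$, for $0\le i<T$. Add (11) for $(i,T-1)$ with weight $b_i$, for $0\le i\le T-2$. Finally add, with weight $b_{T-1}$, the identity
$$0=\tfrac12\|\hat u_{T-1}-z_T\|^2-\tfrac12\|r_{T-1}\|^2.$$
The left sides sum to
$$\sum_{i<T}\big[a_{i+1}(M_{i+1}-M_T)-a_i(M_i-M_T)\big]=-a_0(M_0-M_T).$$

Put $H_i=\|z_i-z_T\|^2$. The squared distances on the right sum to one half of
$$\sum_{i<T}\Big[a_i\big(\beta_i^2\|v_i\|^2-\|v_{i+1}\|^2\big)+b_i\big(\|\hat u_i-z_T\|^2-H_{i+1}\big)\Big].\tag{14}$$
We have
$$\|\hat u_i-z_T\|^2-H_{i+1}=(H_i-H_{i+1})-\beta_i(H_{i-1}-H_i)+\beta_i(1+\beta_i)\|v_i\|^2.$$
By (7) and $H_{-1}=H_0$, the $H$-terms telescope to $b_{T-1}\|v_T\|^2$. This cancels $-a_{T-1}\|v_T\|^2$. The coefficient of $\|v_i\|^2$ vanishes for $1\le i<T$, again by (7), and $v_0=0$. So (14) is zero.

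Discarding nonpositive terms leaves
$$\tfrac14\|r_{T-1}\|^2\le a_0(M_0-M_T)+\tfrac14\sum_{i<T}a_{i+1}\|e_i\|^2+\nu\sum_{i<T}a_iD_{i,i-1}^2+\nu\sum_{i<T-1}b_iD_{i,T-1}^2.$$
The first two terms are at most $48\eta^2$ and $6\eta^2$, by Lemma 1, (8) and (9). For the last two, $\sum a_i$ and $\sum b_i$ are at most $C$, and
$$D_{i,i-1}^2\le C\delta,\qquad D_{i,T-1}^2\le C\delta+2(T-i)\sum_{i<l<T}\|v_l\|^2.$$
Changing the order of summation and using (9),
$$\sum_ib_i(T-i)\sum_{i<l<T}\|v_l\|^2\le48\sum_{l<T}\frac{\|v_l\|^2}{T-l}\le480\delta.$$
Since $\nu\delta=\eta^2/16$, we conclude that $\|r_{T-1}\|\le C\eta$.

(iii) An epoch with $T=1$ cannot fail. So assume (13) and $1<T\le T_*$, which gives
$$T^{2p}(\eta/\rho)^{p-1}\le c_*^{2p}.\tag{15}$$
Suppose Search$(i,j)$ is called, and write $D=D_{ij}$. By Lemma 2, $0<D\le R$. By (15), both $R/\rho$ and $\rho^{1-p}R^{p+1}/\delta$ can be made as small as needed by the choice of $c_*$. In particular, we may assume that $4R/\alpha\le\rho$ and that (4) applies up to distance $3R$ from $u_i$.

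From $u_j-u_i=(z_{j+1}-\hat u_i)+r_j+e_j-e_i$ we get $\|u_j-u_i\|\le2D$. Hence
$$\alpha\|w_j-w_i\|\le\tfrac14\|u_j-u_i\|+\|r_i\|+\|r_j\|\le2D.$$
Definition 2 with $t_0=2D/\alpha$ therefore gives an arc $\omega$ from $w_i$ to $w_j$. For $|t|\le2R$, set
$$\tilde\omega(t)=\omega(2t/\alpha),\qquad\chi(t)=J(u_i+td,\tilde\omega(t)).$$
Then
$$\chi(t)/\alpha=\psi^*(u_i+td)-t\langle d,\tilde\omega(t)\rangle+\big[\gamma f(\tilde\omega(t))+\tfrac12\|\tilde\omega(t)-u_i\|^2\big]-\tfrac12\|u_i\|^2.$$
The bracket is minimized at $t=0$, so its cubic approximation has no linear term. By (2) and (4), there is a polynomial $Q(t)=\langle r_i,d\rangle t+c_2t^2+c_3t^3$ such that
$$|\chi(t)-\Psi(u_i)-Q(t)|\le K|t|^{p+1},\qquad K=C\rho^{1-p}.$$
We take $c_*$ small enough that $17KR^{p+1}\le\delta$.

Proposition 2(ii) gives $\chi(D)=J(z_{j+1},w_j)\le M_{j+1}$. The violation (6) then implies $c_2+c_3D\le-\nu+KR^{p-1}$. With $\zeta=D/R\in(0,1]$,
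$$(c_2+c_3D)R^2=(1-\zeta)\frac{Q(R)+Q(-R)}2+\zeta\,\frac{Q(2R)+2Q(-R)+3Q(0)}6.$$
The right side is a convex combination of values of $Q$, and $Q(0)=0$. The left side is at most $-25\delta+KR^{p+1}<0$. Hence some $t\in\{-R,R,2R\}$ has $Q(t)\le-25\delta+KR^{p+1}$. For this $t$, by (10),
$$\chi(t)\le\Psi(u_i)-25\delta+17KR^{p+1}\le M_0-5\delta.$$

It remains to account for the tracking error. Since $\alpha\|\tilde\omega(t)-w_i\|\le8R$,
$$\|\nabla_uJ(u_i+td,\tilde\omega(t))\|\le\|r_i\|+\tfrac14\|td\|+8R\le9R.$$
The point $u^+$ reached by Track lies within $\eta/200$ of $u_i+td$. Therefore
$$\Psi(u^+)\le J(u^+,\tilde\omega(t))\le\chi(t)+\frac{9R\eta}{200}+\frac18\Big(\frac\eta{200}\Big)^2\le M_0-4\delta,$$
and Search succeeds.

(iv) By Proposition 3, line 3 costs at most $C$ calls and Search at most $C(1+\log T)$. Consider line 1 at a step $i\ge1$, and put $u_{-1}=\hat u_{-1}=u_0$. The updates give $\hat u_i-\hat u_{i-1}=\beta_iv_i-r_{i-1}$, and so
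$$\zeta_i:=\|\hat u_i-2\hat u_{i-1}+\hat u_{i-2}\|=\|(\beta_i-1)v_i-2r_{i-1}+r_{i-2}\|.$$
Lemmas 1 and 2 yield $\sum_i\zeta_i^2\le C\delta$, and hence $\sum_i\zeta_i\le CT^{3/2}\eta$. They also yield $\|x_{i-1}-x_{i-2}\|\le C\|u_{i-1}-u_{i-2}\|\le CT\eta$.

We claim that
$$\|U(2x_{i-1}-x_{i-2})-2u_{i-1}+u_{i-2}\|\le C\eta(1+T/T_*)^3.$$
If $T_*=1$, this follows from the Lipschitz continuity of $U$. Otherwise (5) at $x_{i-1}$ bounds the left side by
$$C\eta T^{(p+1)/2}(\eta/\rho)^{(p-1)/2}\le C\eta(T/T_*)^p.$$

By (8), the ratio of the initial tracking error to the tolerance is thus at most
$$\frac T{T-i}\Big(3+\frac{\zeta_i}{\sqrt T\eta}+C(1+T/T_*)^3\Big).$$
Its logarithm is at most $\log\frac T{T-i}+\frac{\zeta_i}{\sqrt T\eta}+C(1+T/T_*)$. Sum over $i$ and use $\sum_{l=1}^T\log(T/l)\le T$. Proposition 3 then gives (iv). ∎

We next bound the cost of a stage. Let $E_s$ be the value of $\Psi\circ U$ at the anchor at the start of stage $s$. Put
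$$\Delta_s=E_s-E_{s+1}\ge0,\qquad\Delta=\varphi^\gamma(x^0)-\varphi^*.$$
Proposition 2(i) gives $\sum_s\Delta_s\le\alpha\gamma\Delta$.

**Lemma 3.** *Every stage is finite, and the horizons used in stage $s$ satisfy*
$$\sum T^2\le2+5\Delta_s/\eta_s^2.\tag{16}$$
*If Theorem 1 applies with the same $T_*$ to all its epochs, the stage uses*
$$N_s\le C\Big(1+\frac{\sqrt{\Delta_s}}{\eta_s}+\frac{\Delta_s}{T_*\eta_s^2}\Big)\tag{17}$$
*oracle calls.*

*Proof.* Each success lowers $\Psi$ by at least $\eta_s^2$, and failures never outnumber successes. So the stage is finite.

Let $\Sigma_+$ and $\Sigma_-$ be the sums of $T^2$ over successes and failures. Then $\Sigma_+\le\Delta_s/\eta_s^2$. The update of $T$ gives $T_{\rm last}^2-1=3\Sigma_+-\frac34\Sigma_-$, and (16) follows.

The horizons up to the first failure, or to the end if there is none, grow geometrically. Their sum is at most $2(\sum T^2)^{1/2}$. By Theorem 1(iii), every later horizon exceeds $T_*/2$, and so satisfies $T\le2T^2/T_*$. Now sum Theorem 1(iv) and use (16). ∎

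We come to the main result. From here on, $(x^k,y^k,w^k)$ denotes the most recent output of Algorithm 4.2 after $k$ oracle calls, or the initial triple if there is none yet.

**Theorem 2 (Subsequential convergence and rates).** *Under Assumption 1, the following hold.*

*(i) We have $\|w^k-y^k\|=o(k^{-1/2})$. Under Assumption 2,*
$$\|w^k-y^k\|=o\big(k^{-2p/(3p+1)}\big),$$
*which is $o(k^{-4/7})$ for $p=2$ and $o(k^{-3/5})$ for $p=3$. Under Assumption 2(a), for $0<\epsilon\le\eta_0$, the residual is at most $\epsilon$ for all*
$$k\ge C\left(\frac{\sqrt{\gamma\Delta}}\epsilon+\gamma\Delta\,\rho^{-\frac{p-1}{2p}}\,\epsilon^{-\frac{3p+1}{2p}}\right).\tag{18}$$

*(ii) The sequences $\{y^k\}$ and $\{w^k\}$ have the same cluster points. These are stationary, and $\varphi$ takes the finite value $\lim_k\varphi^\gamma(x^k)$ at each of them. Moreover, $\operatorname{dist}(0,\hat\partial\varphi(w^k))\le\frac2\gamma\|w^k-y^k\|$.*

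*(iii) If $\varphi$ is level bounded, then $\{(x^k,y^k,w^k)\}$ is bounded.*

*(iv) Suppose $\varphi$ satisfies the PL inequality with parameter $\mu$, and let $\kappa=1+1/(\gamma\mu)$. Then $\varphi(w^k)-\varphi^*=O(e^{-ck/\kappa})$. Under Assumption 2, this improves to $O(e^{-ck/\sqrt\kappa})$.*

*Proof.* Denote the output of stage $s$ by $(x^{[s]},y^{[s]},w^{[s]})$. Put $u^{[s]}=U(x^{[s]})$ and $K_s=N_0+\dots+N_s$, with the initialization charged to stage $0$. By Theorem 1(ii), there is $C_0\ge1$, depending only on $\alpha$, such that
$$\|w^{[s]}-y^{[s]}\|\le C_0\eta_s.\tag{19}$$
By (16), every epoch of stage $s$ has
$$\delta\le\delta_s:=2\eta_s^2+5\Delta_s\longrightarrow0.\tag{20}$$

(i) We first show that under Assumption 2, formula (13) applies with one fixed $\rho$ in all late stages. This is immediate in case (a).

In case (b), Lemma 2 shows that the inner points of stage $s$ satisfy $\Psi(u_i)\le E_0+19\delta_s$ and $\|r_i\|^2\le20\delta_s$. By Proposition 2(iv) and (v), they are bounded, and their limit points as $s\to\infty$ form a compact set of critical points. Cover this set by finitely many of the open neighborhoods in Assumption 2(b), and take the smallest $\rho$. The union contains all inner points of all late stages.

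Let $\xi=(3p+1)/(2p)$ under Assumption 2. Without it, let $\xi=2$ and $T_*=1$. By (17),
$$N_s\eta_s^\xi=O\big(\eta_s^\xi+\sqrt{\Delta_s}\,\eta_s^{\xi-1}+\Delta_s\big)\longrightarrow0.$$
Since $\eta_s$ is geometric, $K_s\eta_s^\xi\to0$ as well. For $K_s\le k<K_{s+1}$, (19) gives
$$k^{1/\xi}\|w^k-y^k\|\le2C_0K_{s+1}^{1/\xi}\eta_{s+1}\longrightarrow0.$$

For (18), let $S$ be the first index with $C_0\eta_S\le\epsilon$. Then $\eta_S\ge\epsilon/(2C_0)$. Proposition 2(i) gives $2\alpha\eta_0^2\le\gamma\Delta$, so
$$S+1\le2^S\le C\sqrt{\gamma\Delta}/\epsilon.$$
Sum (17) over $s\le S$, using (13), $\sum_{s\le S}\eta_s^{-1}\le2\eta_S^{-1}$ and $\sum_s\Delta_s\le\alpha\gamma\Delta$. This bounds $K_S$ by the right side of (18).

(ii) The values $E_s$ decrease to a finite limit $E_\infty$. The anchor update, (10) and (20) give
$$E_{s+1}\le\Psi(u^{[s]})\le E_s+19\delta_s.\tag{21}$$
Hence $\alpha\gamma\varphi^\gamma(x^{[s]})\to E_\infty$. The claims follow from (19) and Proposition 2(iii) and (v).

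(iii) By (21) and Proposition 2(iv), $\{u^{[s]}\}$ is bounded. The maps $U^{-1}$ and $Y$ are Lipschitz, and (19) then bounds $w^{[s]}$.

(iv) The PL inequality, Proposition 2(iii) and (19) give
$$\gamma\big(\varphi(w^{[s]})-\varphi^*\big)\le C\kappa\eta_s^2=O(4^{-s}).$$
By (21) and Proposition 2(i),
$$\Delta_{s+1}\le\Psi(u^{[s]})-\alpha\gamma\varphi^*\le C\kappa\eta_{s+1}^2.$$
Thus (17) yields $N_s\le C(\sqrt\kappa+\kappa/T_*)$ for $s\ge1$.

With $T_*=1$ we get $K_{s+1}\le C\kappa s+O(1)$. Under Assumption 2, $1/T_*$ eventually decreases geometrically in $s$, so $K_{s+1}\le C\sqrt\kappa\,s+O(1)$. For $K_s\le k<K_{s+1}$, these bounds turn $O(4^{-s})$ into the stated rates. ∎

**Remark 2 (Optimality).** Let $f=g=0$, $\gamma=1/(2L_h)$ and $p\in\{2,3\}$, and let the $p$-th derivative of $h$ be $L_p$-Lipschitz. Assumption 2(a) holds with $\rho^{1-p}=\gamma L_p$, and the residual is $\gamma\|\nabla h\|$. For gradient tolerance $\varepsilon$, the leading term of (18) has order
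$$\Delta L_h^{1/2}L_p^{1/(2p)}\varepsilon^{-(3p+1)/(2p)}.$$
Zhou [23] proves that, for small $\varepsilon$ and unrestricted dimension, every deterministic first-order method needs this order of evaluations in the worst case. So for $p=2,3$, the leading term of (18) is optimal up to a constant factor over the class in Assumption 2(a).

The same estimates give convergence of the whole sequence, without Assumption 2.

**Theorem 3 (Global convergence).** *Let Assumption 1 hold, and let $\varphi$ be level bounded and semialgebraic. Then $\{y^k\}$ and $\{w^k\}$ have finite length and converge to the same stationary point.*

*Proof.* By Theorem 2, the cluster points of $\{w^{[s]}\}$ form a compact set of stationary points on which $\varphi$ equals $\varphi_\infty=E_\infty/(\alpha\gamma)$. Also $\varphi(w^{[s]})\to\varphi_\infty$, by Proposition 2(i).

Cover this set by finitely many neighborhoods from Proposition 1, and let $\vartheta\in[\frac12,1)$ be the largest exponent. With (19), this gives
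$$\max\{0,\varphi(w^{[s]})-\varphi_\infty\}=O(\eta_s^{1/\vartheta}).$$
By (21) and Proposition 2(i), $\Delta_{s+1}\le\Psi(u^{[s]})-E_\infty=O(\eta_s^{1/\vartheta})$. Hence $\Lambda_s=\eta_s+\Delta_s/\eta_s$ is summable.

By Theorem 1(i), (10) and (16), the output and all anchors of stage $s$ lie within $C\Lambda_s$ of its first anchor, in the variable $u$. Therefore
$$\|u^{[s+1]}-u^{[s]}\|\le C(\Lambda_s+\Lambda_{s+1}).$$
So $\{u^{[s]}\}$ has finite length. The same holds for $y^{[s]}=Y(u^{[s]})$ and, by (19), for $w^{[s]}$. Theorem 2(ii) identifies the limit as stationary. ∎

## 5 Sparse, Low-Rank and PnP Image Restoration Models

We now verify Definition 2 for several regularizers. Below $\iota>0$, and $|t|^0$ equals $1$ for $t\ne0$ and $0$ for $t=0$.

**Proposition 5.** *Let $p\in(1,3]$. In each case below, $f$ has $(p,\rho)$-smooth proximal arcs at $u$.*

*(i) The map $\operatorname{prox}_{\gamma f}$ is single-valued and $K$-Lipschitz on $B(u;\rho_0)$, and $(p,\rho_0)$-smooth at $u$. Here $\rho$ depends only on $K,p,\rho_0$.*

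*(ii) $f(w)=\iota\sum_l|w_l|^q$ with $0\le q<1$. Here $u$ is arbitrary and $\rho$ depends only on $\gamma\iota$ and $q$.*

*(iii) $f(w)=\iota\operatorname{rank}(w)$ on a space of matrices. Here $u$ is arbitrary and $\rho$ depends only on $\gamma\iota$.*

*(iv) $f$ is the indicator of a compact embedded $C^4$ submanifold without boundary. Here $\rho$ is uniform for $u$ in bounded sets.*

*Proof.* Let $w,u',w',t_0$ be as in Definition 2. It suffices to prove (2) up to constant factors and then decrease $\rho$. In (ii)–(iv) we take $p=3$, which implies (2) for smaller $p$ because $|t|\le\rho$.

(i) Put $d=(u'-u)/t_0$ and $\omega(t)=\operatorname{prox}_{\gamma f}(u+td)$. On the ball, the proximal map is a continuous selection of subgradients of the convex function $\pi$ in (3). It therefore equals $\nabla\pi$. Moreover,
$$\gamma f(\omega(t))+\tfrac12\|\omega(t)-u\|^2=t\langle d,\omega(t)\rangle-\pi(u+td)+\tfrac12\|u\|^2.$$
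Taylor's formula gives (2).

The derivative $\omega'$ is Hölder if $m=1$. If $m=2$, it is Lipschitz by the argument in Proposition 4. So for small $\rho$ its oscillation on $[-\rho,\rho]$ is at most $1$. Its mean over $[0,t_0]$ has norm at most $1$, and hence $\|\omega'\|\le2$.

(ii) We use the standard gap in the range of the thresholding map. If $w_l>0$, then $u_l=w_l+\gamma\iota qw_l^{q-1}$. Comparing with the value at zero gives $\gamma\iota(1-q)w_l^q\le w_l^2/2$. By symmetry, every nonzero entry of a proximal point has modulus at least
$$\tau=(2\gamma\iota(1-q))^{1/(2-q)}.$$

For $\rho\le\tau/2$, the points $w$ and $w'$ have the same support. Take $\omega(t)=w+td$ with $d=(w'-w)/t_0$. The entries on the support keep modulus at least $\tau/2$. Since $\sum_ld_l^4\le1$, the fourth derivative of $\gamma f\circ\omega$ is bounded by $6\gamma\iota(\tau/2)^{q-4}$. This proves (2).

(iii) Let $\tau=\sqrt{2\gamma\iota}$. By the Eckart–Young theorem, in suitable orthonormal bases,
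$$w=\begin{pmatrix}A&0\\0&0\end{pmatrix},\qquad u=\begin{pmatrix}A&0\\0&N\end{pmatrix},\qquad\|A^{-1}\|_{\rm op}\le\frac1\tau,\qquad\|N\|_{\rm op}\le\tau.$$
The nonzero singular values of $w'$ are also at least $\tau$. For $\rho\le\tau/2$, Weyl's inequality shows that $w'$ and $w$ have the same rank. So the Schur complement of the upper left block of $w'$ vanishes, and $w'=\omega(t_0)$ for a curve
$$\omega(t)=\begin{pmatrix}A+tB_1&tB_2\\tB_3&t^2Z(t)\end{pmatrix},\qquad Z(t)=B_3(A+tB_1)^{-1}B_2,\qquad\sum_l\|B_l\|^2\le1.$$
This curve has constant rank. In the nuclear norm, the Neumann series gives
$$\|Z(t)\|_*\le\frac1\tau,\qquad\|Z(t)-Z(0)\|_*\le\frac{|t|}{\tau^2},\qquad\|Z(t)-Z(0)-tZ'(0)\|_*\le\frac{t^2}{\tau^3}.$$
The first two bounds give $\|\omega(t)-w\|\le2|t|$ and the first line of (2). Next,
$$\|\omega(t)-u\|^2=\|N\|^2+t^2\sum_l\|B_l\|^2-2t^2\langle Z(t),N\rangle+t^4\|Z(t)\|^2.$$
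Since $|\langle X,N\rangle|\le\tau\|X\|_*$ for all $X$, this differs from a cubic by at most $3t^4/\tau^2$. The second line of (2) follows.

(iv) By compactness, near each of its points $w$ the manifold is the graph of a $C^4$ map $H$ over the tangent space. We have $H(0)=0$ and $H'(0)=0$, and the radius and derivative bounds are independent of $w$. Let $d$ be the tangential part of $(w'-w)/t_0$, and take $\omega(t)=w+td+H(td)$. For bounded $u$ and small $\rho$, Taylor's formula gives all the required bounds. ∎

Parts (ii) and (iii) give a global result for sparse and low-rank models, with no nondegeneracy condition.

**Corollary 1.** *Let Assumption 1 hold, where $f$ is an $\ell_q$ penalty with $0\le q<1$ or the rank penalty. Suppose $g$ and $h$ have Lipschitz third derivatives. Then Algorithm 4.2 has residual $o(k^{-3/5})$. The $O(\epsilon^{-5/3})$ bound (18) holds with $p=3$ and with $\rho$ independent of the dimension.*

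*Proof.* Proposition 5 gives Assumption 2(a) with $p=3$. Apply Theorem 2. ∎

For $f=\iota\|\cdot\|_1$, the proximal map is affine near any $u$ with $|u_l|\ne\gamma\iota$ for all $l$. Suppose this strict complementarity condition holds at every critical point, $g$ and $h$ are $C^4$, and $\varphi$ is level bounded. Then Assumption 2(b) holds, and the asymptotic rate is again $o(k^{-3/5})$.

We finally consider PnP restoration with a gradient-step denoiser $\mathcal D_\sigma=I-\nabla g_\sigma$. Assume that $\pi_\sigma=\frac12\|\cdot\|^2-g_\sigma$ is convex. This holds, for example, when $\nabla g_\sigma$ is $1$-Lipschitz. As in [9, 10], define $\phi_\sigma=\pi_\sigma^*-\frac12\|\cdot\|^2$. Fenchel's equality gives
$$\operatorname{prox}_{\phi_\sigma}=\nabla\pi_\sigma=\mathcal D_\sigma,\qquad\phi_\sigma(\mathcal D_\sigma(u))=g_\sigma(u)-\tfrac12\|u-\mathcal D_\sigma(u)\|^2.$$
With $f=\phi_\sigma/\gamma$, Algorithm 4.2 can therefore be run with $w_i=\mathcal D_\sigma(u_i)$, and the denoiser is never inverted.

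**Corollary 2 (Restarted FISTA-type PnP-DYS).** *Let $\varphi=\phi_\sigma/\gamma+g+h$ satisfy Assumption 1 and be level bounded. If $g_\sigma$, $g$ and $h$ are $C^4$, then*
$$\|w^k-y^k\|=o(k^{-3/5}),\qquad\operatorname{dist}(0,\hat\partial\varphi(w^k))=o(k^{-3/5}).$$

*Proof.* The maps $\mathcal D_\sigma$, $\nabla g$ and $\nabla h$ are $C^3$. Proposition 5(i) gives Assumption 2(b) with $p=3$, and Theorem 2 applies. ∎

In the deblurring model of [18], the two remaining terms are quadratic. The smoothness required in Corollary 2 then holds whenever the network has smooth activation functions.

## 6 Conclusion

A restarted FISTA-type DYS improves the nonconvex residual rate from $o(k^{-1/2})$ to $o(k^{-3/5})$ for a class that includes discontinuous thresholding maps and smooth denoisers. It needs smoothness only of $g$, $h$ and the arcs joining nearby proximal points. Without that regularity, it retains the rate $o(k^{-1/2})$, linear convergence under the PL inequality, and global convergence for level-bounded semialgebraic objectives.

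The constants in the algorithm were chosen to keep the proofs short. An epoch stores $O(T)$ vectors, and we have not tested practical performance.
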